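# Private ML Training under Fully Homomorphic Encryption with a Malicious Server: Constant Rounds, Near-Optimal Accuracy, and No Proofs of Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

A client who outsources differentially private (DP) training under fully homomorphic encryption (FHE), and then publishes the model, trusts that the server evaluated the agreed circuit and that this circuit is private. We remove both assumptions. We give a two-round protocol for DP gradient descent that is private against every efficient server, for any architecture and any implementation of the gradients. It needs only semantic security, uses FHE as a black box, and involves no proof of correct evaluation. With an honest server, its output is distributed as DP gradient descent on a subsample, with noise within a polylogarithmic factor of what a trusted curator adds. For stable training algorithms one round suffices, which gives near-optimal accuracy for convex linear models. Without encryption, the one-round protocol privatizes an untrusted vector-valued function using polynomially many evaluations. We also show that plaintext checks under a single key cannot give such guarantees, and that large subsamples cannot be relied on. The overhead of our protocols is polynomial and large, so these are feasibility results.

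## 1 Introduction

FHE lets a server train on data that it cannot read, and DP makes the resulting model safe to publish. Zhou et al. (2026) combine the two for a semi-honest server. Their privacy proof shows that every polynomial approximation in the training circuit is evaluated inside its interval of validity. The argument covers smooth convex objectives, and they leave general neural networks open.

Such a guarantee rests on both the server and the circuit. A server that returns an encrypted record in place of the model gets that record published. An honestly evaluated circuit whose approximations diverge on one record can reveal that the record is present. We ask whether the client can enforce privacy by itself, whatever was computed, and still obtain the accuracy of trusted training.

**Checking the model is not enough.** The server can homomorphically return the correct model when a target record is absent and garbage when it is present. A client who detects the garbage withholds the model, and so reveals the record. This *selective failure* defeats every check on a single decrypted answer (Theorem 6.1).

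**Independent keys.** Suppose the client encrypts different inputs under independent keys. What is decrypted under some of the keys then cannot depend detectably on the inputs under the others. This gives two simple protocols:

- The client trains on disjoint blocks under separate keys and releases a noisy average. This takes one round but loses accuracy. For Lipschitz linear models on $N$ records, the usual analysis gives excess risk about $N^{-1/3}$, whereas the optimum is $N^{-1/2}$.
- The client requests each record's gradient under its own key and adds the noise itself. This keeps the accuracy but takes one round per iteration.

We obtain trusted accuracy, up to logarithmic factors, in at most two rounds.

**Checking privacy by replay.** Gradient descent with noise $\mathbf z$ follows the same trajectory when record $k$ is removed and its gradients are added to $\mathbf z$. Our client tests this identity directly. In the first round it collects the gradients of step $t$ under a key that does not cover the noise of step $t$ or later. In the second round it asks the server to reproduce the trajectory without record $k$, from the shifted noise. The shift is small and was chosen without knowledge of the noise that masks it. A reproduced trajectory therefore says little about record $k$, whether or not the gradients were correct.

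**Hiding failures.** The replay test is itself open to selective failure. The client therefore commissions many runs on secret random subsamples. It privately tests whether a few records account for all failures, and discards every run that contains one of them.

### 1.1 Related Work

**FHE with DP.** Zhou et al. (2026) assume a semi-honest server, and Grivet Sébert et al. (2020) make the same assumption for encrypted aggregation of teacher votes. Kern et al. (2026) certify approximation ranges for encrypted inference. Li and Micciancio (2021) show that releasing decryptions of approximate FHE can expose the key.

**Verifiable FHE.** Gennaro et al. (2010) and Chung et al. (2010) build delegation from FHE and note the danger of revealing the client's verdict; Viand et al. (2023) survey the area. A succinct proof of the ciphertext computation (Choudhuri et al., 2021) does give one-round malicious security, at lower asymptotic cost than ours. It uses the FHE scheme in a non-black-box way, and it yields DP only for a circuit that has been proved private. Our protocols need neither.

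The use of independent keys to imitate separated provers is due to Aiello et al. (2000). Kalai et al. (2014) showed that it enforces *no-signaling* behavior. It need not enforce independent behavior (Dodis et al., 2016), and our proofs allow correlated answers.

**Untrusted black-box functions.** Subsample-and-aggregate (Nissim et al., 2007) privatizes any function, with noise set by its spread across blocks. Jha and Raskhodnikova (2013) and Linder et al. (2025) calibrate noise to the sensitivity instead. This takes superpolynomially many evaluations when the target is the value on the full dataset and $\delta$ is inverse polynomial. Steinke and Steinke (2025), the closest work to our Section 5, use overlapping subsets and hitting sets to trade sample size against evaluations for real-valued statistics. We target an average over subsamples, whose stability was studied by Soloff et al. (2024), and obtain noise calibrated to sensitivity in polynomial time and any dimension.

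**Tools.** The replay identity is a randomness alignment in the sense of Zhang and Kifer (2017), enforced here at run time. We also use propose-test-release (Dwork and Lei, 2009), per-record budgets (Feldman and Zrnic, 2021), amplification by sampling (Kasiviswanathan et al., 2011), and the Occam argument (Blumer et al., 1987).

### 1.2 Our Contributions

**DP Gradient Descent against a Malicious Server:** Two rounds suffice for any number of iterations and any network. Privacy requires no convexity, approximation interval, homomorphic clipping or correct evaluation. An honest server returns an ordinary noisy run on a $\tilde\Theta(\epsilon)$ fraction of the data. To our knowledge, this is the first constant-round protocol of this accuracy that does not verify the server's computation. (Sec. 4)

**One Round for Stable Training:** For algorithms that are stable under removal of a record, one round suffices and $\delta$ may be negligible. Convex linear models, the class studied by Zhou et al., reach excess risk $\tilde O(1/\sqrt{\epsilon N})$. (Sec. 5)

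**Limits of Plaintext Checks:** One key is not enough. A client also cannot rely on computations over more than $\tilde O(\epsilon N)$ records, so our sampling rate is optimal in that sense up to logarithms. (Sec. 6)

## 2 Notation and Background

A dataset is $D=(x_1,\dots,x_N)$, where each entry is a record or the symbol $\diamond$ for an absent record. Adjacent datasets differ in one position. $D|_S$ replaces the entries outside $S\subseteq[N]$ by $\diamond$. A *rate-$p$ set* contains each index independently with probability $p$. Models have dimension $m$, and $\|\cdot\|$ is the Euclidean norm.

All sizes are polynomial in the security parameter $\kappa$. *Efficient* means non-uniform probabilistic polynomial time, so one negligible function covers polynomially many choices of indices. Sampling and real arithmetic are carried out to negligible error.

### 2.1 Privacy against a Malicious Server

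To issue a **job**, the client generates a fresh key pair and sends the public key, with any evaluation keys, and an encryption of a plaintext of public length. The server returns a ciphertext. Its decryption is the job's **answer**, and a malformed answer is read as zero. A round is a batch of jobs followed by all of the replies. The server's **view** $V$ consists of its coins and the messages it receives.

For privacy we assume only that the scheme is semantically secure (IND-CPA). The following definition is computational DP in the style of Mironov et al. (2009).

**Definition 2.1.** A protocol with release $\mathsf{Out}$ is *$(\epsilon,\delta)$-private against a malicious server* if, for every efficient server, every efficient $[0,1]$-valued test $\varphi$ and all adjacent $D,D'$,
$$\mathbb E_D\,\varphi(V,\mathsf{Out})\le e^\epsilon\,\mathbb E_{D'}\,\varphi(V,\mathsf{Out})+\delta+\mathrm{negl}(\kappa).$$

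**Lemma 2.2 (Blanking).** Suppose an efficient experiment with bounded output designates some jobs when it creates them, and never afterwards uses their secret keys or encryption coins. Replacing their plaintexts by zeros changes its expected output negligibly.

*Proof.* Replace the plaintexts one at a time. Each step is an IND-CPA game in which the reduction generates all other keys. ∎

### 2.2 Noisy-Sum Algorithms

Let $\mathcal N_{\mathbb Z}(\sigma)$ be the discrete Gaussian on $\mathbb Z^m$, with mass function $\gamma(\mathbf z)\propto e^{-\|\mathbf z\|^2/2\sigma^2}$.

**Definition 2.3.** A *noisy-sum algorithm* is given by circuits $g_{k,t}$ with values in $\mathbb Z^m$ that vanish on $\diamond$. On data $D$ and noise $\mathbf z=(\mathbf z_1,\dots,\mathbf z_T)$, it produces the *transcript* $Y(D,\mathbf z)=(\mathbf s_1,\dots,\mathbf s_T)$, where
$$\mathbf s_t=\mathbf z_t+\sum_{k=1}^N g_{k,t}(x_k;\mathbf s_1,\dots,\mathbf s_{t-1}).$$
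The terms of the sum are the *contributions*, and the model is a function of the transcript. The algorithm *respects budget $\Gamma$* if the contributions of each record always satisfy $\sum_t\|g_{k,t}\|^2\le\Gamma^2$.

Fixed-point DP gradient descent with gradient norms at most $G$ has $\Gamma=G\sqrt T$. The definition also covers momentum, adaptive step sizes, public batch schedules and the barrier method of Zhou et al.

### 2.3 Standard Facts

**(F1)** $\mathcal N_{\mathbb Z}(\sigma)$ is centered, has variance at most $\sigma^2$ per coordinate, and satisfies $\mathbb E e^{\langle\mathbf a,\mathbf z\rangle}\le e^{\sigma^2\|\mathbf a\|^2/2}$ (Canonne et al., 2020).

**(F2)** The *fractional hitting number* of a family of subsets of $[N]$ is the least $\sum_k u_k$ over $u\ge0$ with $\sum_{k\in S}u_k\ge1$ for every member $S$. It is infinite if a member is empty. For at most $C$ sets with fractional hitting number $\tau$, the greedy algorithm finds a hitting set of size at most $\tau(1+\ln C)$ (Lovász, 1975).

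**(F3)** A sum of $C$ independent centered vectors, each of norm at most $\rho$, has norm above $x$ with probability at most $2e^{-x^2/(2C\rho^2)}$ (Pinelis, 1994).

## 3 Screening Failed Runs

Both protocols use the same parameters. Fix $\epsilon\in(0,1]$, $\delta\in(0,1/2)$, a number $Q\ge1$ and a sufficiently large absolute constant $c_0$. Let $L\ge2$ be the least integer with $2^L\ge2c_0NL^5Q/\delta$, so that $L=O(\log(NQ/\delta))$. Set
$$h=2L(L+1),\qquad B=(h+2)L,\qquad p=\frac1{20(h+1)},\qquad C=\lceil c_0L^5Q\rceil .$$
Then $C\le2^L$, $N+1\le2^L$ and $C\ge2B$.

Each protocol first **thins** the data: it keeps each record with probability $\epsilon/50$ and replaces the others by $\diamond$. It then performs $2C$ **runs** on independent secret rate-$p$ sets $S_1,\dots,S_{2C}$. The overall sampling rate of a run is
$$r=\epsilon p/50=\Theta(\epsilon/L^2),$$
and we write $n=rN$. Each run passes or fails a check. A run $c$ **avoids** a set $I$ if $S_c\cap I=\emptyset$.

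**Algorithm 1: Screening.**

1. Split the runs uniformly at random into $C$ *audit* runs and $C$ *pool* runs.
2. Compute the fractional hitting number $\tau$ of the sets $S_c$ of the failed audit runs.
3. Draw $\theta\in\{0,\dots,2L\}$ with probability proportional to $2^{-|\theta-L|}$. If $\tau>\theta$, release $\bot$ and stop.
4. Otherwise return the pool and the greedy hitting set $J$ of those sets.

Write $a(\tau)=\Pr[\theta\ge\tau]$. If no run fails, then $\tau=0$, the client proceeds with certainty, and $J=\emptyset$.

For the analysis, fix an index $i$. Define $\tau^i$ in the same way as $\tau$, but using only failed audit runs with $i\notin S_c$. Let $J^i$ be their greedy hitting set together with $i$. By convention, a greedy set is empty when its fractional hitting number exceeds $2L$.

**Lemma 3.1.** For every server:

(a) $a(\tau)\le a(\tau^i)\le2a(\tau)+2^{-L}$, and $1-a(\tau^i)\le1-a(\tau)\le2(1-a(\tau^i))+2^{-L}$.

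(b) $|J|\le h$ and $|J^i|\le h+1$. If $a(\tau)>0$, no failed audit run avoids $J$ or $J^i$.

(c) Except with probability $2^{1-L}$, every set $I$ of size at most $h+1$ has two properties. At least $C/2$ pool runs avoid $I$. If no failed audit run avoids $I$, then at most $B$ failed runs avoid $I$.

The proof appears in Appendix A.

## 4 DP Gradient Descent in Two Rounds

**Algorithm 2: Training with replay.**

**Input:** dataset $D$, number of steps $T$, budget $\Gamma$. Set $Q=1/\delta$ and $\sigma=\Gamma\sqrt{2L}$, and thin $D$.

For each $c\in[2C]$ in parallel:

1. Draw $S_c$ and independent noise $\mathbf z_{c,1},\dots,\mathbf z_{c,T}\sim\mathcal N_{\mathbb Z}(\sigma)$.
2. **Round 1.** For each $t\in[T]$, issue a job with plaintext $(D|_{S_c},\mathbf z_{c,1},\dots,\mathbf z_{c,t-1})$. An honest server returns the $N$ contributions of step $t$. Read the answer as integer vectors $(\mathbf g_{c,k,t})_{k\in[N]}$.
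3. In increasing order of $t$, reset $\mathbf g_{c,k,t}$ to zero if $k\notin S_c$ or if $\sum_{s\le t}\|\mathbf g_{c,k,s}\|^2>\Gamma^2$. Then form $Y_c=\big(\mathbf z_{c,t}+\sum_k\mathbf g_{c,k,t}\big)_{t\in[T]}$.
4. **Round 2.** For each $k\in[N]$, issue a job with plaintext $\big(D|_{S_c\setminus\{k\}},\,(\mathbf z_{c,t}+\mathbf g_{c,k,t})_{t\in[T]}\big)$. An honest server returns the transcript for this data and noise. Call the answer $Y_c^k$.
5. The run fails if $Y_c^k\ne Y_c$ for some $k$.

**Output:** apply Algorithm 1. Release $Y_c$ for a uniformly random pool run that avoids $J$, or $\bot$ if there is none.

**Theorem 4.1.** Let $1/\delta$ be polynomially bounded.

(i) Algorithm 2 is $(\epsilon,\delta)$-private against a malicious server.

(ii) Suppose the server honestly evaluates a noisy-sum algorithm that respects budget $\Gamma$, and the FHE scheme is exact. Up to negligible statistical distance, the release is distributed as $Y(D|_S,\mathbf z)$, where $S$ is a rate-$r$ set and the $\mathbf z_t\sim\mathcal N_{\mathbb Z}(\sigma)$ are independent.

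The client issues $2C(T+N)=\tilde O((T+N)/\delta)$ jobs and never evaluates the circuits $g_{k,t}$.

**Remark 4.2 (Accuracy).** The noise on the averaged contributions has scale $\sigma/n=O(L^{5/2}\Gamma/(\epsilon N))$. A trusted curator using the Gaussian mechanism on all records adds noise of scale $\Theta(\Gamma\sqrt{\log(1/\delta)}/(\epsilon N))$.

**Remark 4.3 (Untrusted circuits).** Part (i) makes no reference to the circuits. Divergent polynomials and decryption errors can spoil the model but not its privacy. Approximation intervals for a neural network may therefore be chosen heuristically, as long as they are chosen without looking at the data.

The main step in the proof shows that a replay barely reveals whether the omitted record belonged to the run.

**Lemma 4.4 (Replay).** Fix $c$ and $k$. Let $\Psi\in[0,1]$ be an efficient function of $V$, the client's secrets in the runs other than $c$, the set $S_c\setminus\{k\}$, and $Y_c^k$. Then
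$$\mathbb E[\Psi\mid k\in S_c]\le5\,\mathbb E[\Psi\mid k\notin S_c]+2^{1-L}+\mathrm{negl}(\kappa).$$

Appendix B proves the lemma and the theorem. By part (ii), convergence guarantees for noisy gradient descent carry over. In the next statement, contributions are measured before scaling to integers.

**Corollary 4.5.** Let $n\ge1$. For suitable data-independent $T$ and step size, an honest execution has the following guarantees.

(i) Let the records be i.i.d., and let the losses be convex and $G$-Lipschitz on a closed convex set of diameter $R$. If each contribution is within $G/n$ of a subgradient of norm at most $G$, the expected excess population risk is
$$O\!\Big(GR\Big(\frac1{\sqrt n}+\frac{\sqrt{mL}}{n}\Big)\Big)=\tilde O\!\Big(GR\Big(\frac1{\sqrt{\epsilon N}}+\frac{\sqrt m}{\epsilon N}\Big)\Big).$$

(ii) Let the losses be $\beta$-smooth, possibly non-convex, with values in $[0,1]$. Let each contribution have norm at most $G$ and be within $\zeta$ of the gradient. Given $|S|\in[n/2,2n]$, a random iterate $\mathbf w$ satisfies
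$$\mathbb E\|\nabla f_S(\mathbf w)\|^2=O\big(\zeta^2+G\sqrt{\beta mL}/n\big),$$
where $f_S$ is the average loss on $S$.

When $\epsilon$ is constant or $m\ge\epsilon N$, part (i) matches the optimal rate for a trusted curator up to logarithms (Bassily et al., 2019). The proof is in Appendix D.

## 5 Stable Training in One Round

If removing one record changes the trained model only slightly, the client can add all of the noise after decryption. The replay then needs no input from a first round.

**Algorithm 3: Training with leave-one-out checks.**

**Input:** dataset $D$, radius $\rho$, tolerance $\Delta$, and any $Q\ge\max\{1,\rho^2/\Delta^2\}$. Thin $D$.

For each $c\in[2C]$ in parallel:

1. Draw $S_c$. For each $k\in\{0,1,\dots,N\}$, issue a job with plaintext $D|_{S_c\setminus\{k\}}$. An honest server returns a model trained on it.
2. Project each answer onto the ball of radius $\rho$, obtaining $\mathbf y_{c,k}$.
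3. The run fails if $\|\mathbf y_{c,0}-\mathbf y_{c,k}\|>\Delta$ for some $k$.

**Output:** apply Algorithm 1. Release $\boldsymbol\mu(J)+\boldsymbol\chi$, where $\boldsymbol\chi\sim\mathcal N(0,2L\Delta^2\mathbf I_m)$ and
$$\boldsymbol\mu(I)=\frac1{C(1-p)^{|I|}}\sum_{c\text{ in the pool, avoiding }I}\mathbf y_{c,0}.$$

**Theorem 5.1.** Algorithm 3 is $(\epsilon,\delta)$-private against a malicious server. It uses $2C(N+1)=O(NQL^5)$ jobs. If no run fails, it releases the average of the $C$ pool models plus $\boldsymbol\chi$.

The proof appears in Appendix C. The number of jobs is polylogarithmic in $1/\delta$, so $\delta$ may be negligible. Approximate FHE is allowed, with its error counted toward $\Delta$.

**Corollary 5.2.** Let the records $(\mathbf x,y)$ be i.i.d. with $\|\mathbf x\|\le1$. Let the loss be $\phi(\langle\mathbf w,\mathbf x\rangle,y)$, with $\phi$ convex and $G$-Lipschitz in its first argument. If $n\ge1$, an honest execution of Algorithm 3 with $Q=N$ achieves expected excess risk
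$$O\big(GR\,L^{3/2}/\sqrt{\epsilon N}\big)$$
relative to the ball of radius $R$, in every dimension.

When $\epsilon$ is constant or $m\ge\epsilon N$, this is optimal up to logarithms even for a trusted curator (Arora et al., 2022).

**Remark 5.3 (Black-box functions).** Suppose that, in place of a server, an arbitrary stateless function is applied to each plaintext. Then $V$ is empty and Lemma 2.2 holds with no error and no efficiency restriction. Algorithm 3 is therefore $(\epsilon,\delta)$-DP for every such function. It makes polynomially many evaluations, and its noise is set by the claimed sensitivity $\Delta$ rather than the range $\rho$. This does not conflict with the lower bounds of Linder et al. (2025), because the target is an average over subsamples.

## 6 Limits of Plaintext Checks

Consider any client that uses the server's replies only through their decryptions. It may inspect them arbitrarily, compare them with $D$, or verify proofs contained in them. Let $\mathcal G$ be an efficiently recognizable set of acceptable models.

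**Theorem 6.1.** Suppose the FHE scheme is exact and the protocol is $(\epsilon,\delta)$-private against a malicious server. Suppose also that an honest execution on $D$ releases a model in $\mathcal G$ with probability at least $1-\alpha$.

(i) Let the protocol consist of one job, with plaintext $U$. Let $D'$ be adjacent to $D$, and suppose that on $D'$ a zero answer leads to a release in $\mathcal G$ with probability at most $\alpha$. Then for every efficient predicate $E$,
$$\Pr_D[E(U)]\le e^\epsilon\Pr_{D'}[E(U)]+\delta+(1+e^\epsilon)\alpha+\mathrm{negl}(\kappa).$$

(ii) Let the protocol use at most $K$ jobs, over any number of rounds. Suppose each plaintext contains $D|_S$ for a set $S$ drawn independently of the data and the answers. Call a job *large* if $|S|\ge2\epsilon N\ln(K/\alpha)$, and suppose some record $x^*$ does not occur in $D$. Then there are a server and a dataset differing from $D$ in at most $1/\epsilon$ positions such that, with probability at least
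$$(1-\alpha)/e-\alpha-\delta/\epsilon-\mathrm{negl}(\kappa),$$
every large job is answered by zero and the client still releases a model in $\mathcal G$.

Part (i) says that, with one key, either the client can do without the server or the plaintext already satisfies a DP inequality. Part (ii) says that the client must be able to do without its large jobs. The proof, in Appendix E, combines selective failure with a hitting-set argument like that of Steinke and Steinke (2025).

## 7 Discussion and Limitations

The privacy of encrypted gradient descent can be enforced in two rounds without trusting the server or analyzing the circuit. The loss in accuracy is polylogarithmic for constant $\epsilon$.

The cost is redundancy. In Algorithm 2 the client handles $\tilde O(NTm/\delta)$ numbers, in addition to one encrypted dataset per job, and the server repeats the training for each job. This saves the client work only if the gradient circuit is very expensive or belongs to the server. We do not claim that either protocol is practical.

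Algorithm 2 also needs inverse-polynomial $\delta$, and it needs exact arithmetic for honest runs to pass. We do not know whether one round or negligible $\delta$ is achievable for general DP gradient descent without proofs of computation. Finally, we treat a single client, do not model timing channels, and promise no accuracy against a cheating server.

## Impact Statement

These results reduce the trust that a data owner must place in a training service. They do not make the released model trustworthy in other respects, since a malicious server can still return a poor or manipulated model.

## Appendix A: Proof of Lemma 3.1 and Common Reductions

### A.1 Proof of Lemma 3.1

(a) Putting weight one on index $i$ hits every set that contains $i$. Hence $\tau^i\le\tau\le\tau^i+1$, and the ceilings of these numbers differ by at most one. Consecutive values of $\theta$ have probabilities within a factor of two, and each endpoint has probability at most $2^{-L}$. Shifting $\theta$ by one gives the inequalities.

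(b) By (F2) and $C\le2^L$, a greedy set has size at most $2L(1+L)=h$. If $a(\tau)>0$, then $\tau^i\le\tau\le2L$, so both greedy sets are hitting sets for their families. The failed audit runs left out of the second family all contain $i$.

(c) There are at most $(N+1)^{h+1}\le2^{B-L}$ sets $I$. Fix one. Each pool run avoids it independently with probability at least $0.95$. By Hoeffding's inequality, fewer than $C/2$ do so with probability at most $e^{-0.4C}\le2^{-B}$.

The split is independent of the interaction. So if more than $B$ failed runs avoid $I$, they all fall in the pool with probability at most $2^{-B}$. A union bound completes the proof. ∎

### A.2 Thinning

Call the part of a protocol that follows thinning its *core*. It suffices to prove that the core satisfies
$$\mathbb E_D\varphi\le50\,\mathbb E_{D'}\varphi+\delta+\mathrm{negl}\tag{1}$$
for all adjacent $D,D'$.

To see this, let $q=\epsilon/50$ and fix the thinning at all positions except the differing position $i$. Let $u,u',v$ be the expectations of $\varphi$ when position $i$ holds $x_i,x_i',\diamond$ respectively. Omitting negligible terms, (1) gives
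$$u\le50\min\{u',v\}+\delta\le u'+49\big((1-q)v+qu'\big)+\delta .$$
Therefore
$$(1-q)v+qu\le(1+49q)\big((1-q)v+qu'\big)+q\delta,$$
and $1+49q\le e^\epsilon$. From now on we analyze the core.

### A.3 Chains

For $I_0\in\{J,J^i\}$, define the *chain*
$$I_0\subseteq I_1\subseteq\dots\subseteq I_{h+1}=J\cup J^i$$
by adding the missing indices one at a time in increasing order, and then repeating the last set. Both chains are efficiently computable from $i$ and the audit runs.

## Appendix B: Proof of Theorem 4.1

We first check honest executions and prove the replay lemma. We then use the lemma to show that excluding one more index changes the law of the release by a factor $1+O(p)$. Following the two chains compares the real release with one that never decrypts a run containing record $i$.

### B.1 Honest Executions

The job for step $t$ holds everything needed to compute the contributions of that step. The budget is respected, so the client changes no contribution and $Y_c=Y(D|_{S_c},\mathbf z_c)$.

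Consider the replay without record $k$. If it agrees with $Y_c$ before step $t$, the other records make the same contributions at step $t$, and the shifted noise supplies the missing one. By induction $Y_c^k=Y_c$. No run fails, so the release is that of a uniformly random run. Including the thinning, this proves part (ii).

### B.2 Proof of Lemma 4.4

Write $\mathbf z_t=\mathbf z_{c,t}$, $\mathbf g_t=\mathbf g_{c,k,t}$ and $\mathbf u_t=\mathbf z_t+\mathbf g_t$. Let $X$ consist of the server's first-round view, the secrets of the other runs, and $S_c\setminus\{k\}$.

The function $\Psi$ does not use the keys of the second-round jobs of run $c$ other than job $k$. Blank those jobs. The rest of the experiment can then be simulated from $X$ and $\mathbf u$. So, up to negligible error in expectation, $\Psi=\psi(X,\mathbf u)$ for an efficient randomized $\psi$ with values in $[0,1]$.

Let $\mathbf z'$ be an independent copy of $\mathbf z$. In Steps 1–3 we condition on $k\in S_c$.

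**Step 1: the shift cannot anticipate the noise.** For each $t$, the tuples
$$(X,\mathbf z_{<t},\mathbf g_{\le t},\mathbf z_t)\quad\text{and}\quad(X,\mathbf z_{<t},\mathbf g_{\le t},\mathbf z'_t)\tag{2}$$
are computationally indistinguishable. Indeed, $\mathbf g_{\le t}$ is computed with the keys of the first $t$ first-round jobs, whose plaintexts do not contain $\mathbf z_t$. After the later first-round jobs of run $c$ are blanked, $\mathbf z_t$ is independent of the other entries.

**Step 2: the likelihood ratio stays bounded.** Define
$$M_t=\sigma^{-2}\sum_{s\le t}\langle\mathbf z_s,\mathbf g_s\rangle,\qquad v_t=\sigma^{-2}\sum_{s\le t}\|\mathbf g_s\|^2\le\frac1{2L}.$$
The bound on $v_t$ is enforced by the client. Let $\mathcal E_t$ be the event that $|M_s|\le1$ for all $s\le t$.

For $\vartheta\in\{2L,-2L\}$, set $W_t=\exp(\vartheta M_t-\vartheta^2v_t/2-L)$. Let $\widetilde W_t=1$ if $W_s\ge1$ for some $s\le t$, and $\widetilde W_t=W_t$ otherwise. This is an efficient function with values in $[0,1]$.

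By (2), we may replace $\mathbf z_t$ by $\mathbf z'_t$ in $\widetilde W_t$. Then (F1) gives $\mathbb E\widetilde W_t\le\mathbb E\widetilde W_{t-1}+\mathrm{negl}$, and so $\mathbb E\widetilde W_T\le e^{-L}+\mathrm{negl}$. Since $\vartheta^2v_s/2\le L$, the inequality $\vartheta M_s>2L$ forces $\widetilde W_T=1$. Taking both signs,
$$\Pr[\mathcal E_T\text{ fails}]\le2^{1-L}+\mathrm{negl}.\tag{3}$$

**Step 3: change of measure.** Let
$$\Lambda_t=\prod_{s\le t}\frac{\gamma(\mathbf z_s+\mathbf g_s)}{\gamma(\mathbf z_s)}=e^{-M_t-v_t/2}.$$
On $\mathcal E_t$ we have $1/5\le\Lambda_t\le e$. Define
$$A_t=\mathbb E\big[\mathbf 1_{\mathcal E_t}\,\Lambda_t\,\psi(X,\mathbf u_{\le t},\mathbf z'_{>t})\big].$$

The integrand is bounded and efficient, so by (2) we may replace $\mathbf z_t$ in it by a fresh sample. After this replacement, bound $\mathbf 1_{\mathcal E_t}$ by $\mathbf 1_{\mathcal E_{t-1}}$. For every integer vector $\mathbf g$ and bounded function $f$,
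$$\sum_{\mathbf y}\gamma(\mathbf y)\,\frac{\gamma(\mathbf y+\mathbf g)}{\gamma(\mathbf y)}\,f(\mathbf y+\mathbf g)=\sum_{\mathbf y}\gamma(\mathbf y)f(\mathbf y).$$
Hence $A_t\le A_{t-1}+\mathrm{negl}$. Since $A_0=\mathbb E\psi(X,\mathbf z')$, inequality (3) gives
$$\mathbb E\psi(X,\mathbf u)\le5A_T+2^{1-L}+\mathrm{negl}\le5\,\mathbb E\psi(X,\mathbf z')+2^{1-L}+\mathrm{negl}.\tag{4}$$

**Step 4: removing the record.** The expression $\psi(X,\mathbf z')$ uses no first-round key of run $c$. When $k\notin S_c$, the client sets $\mathbf g=0$, so $\psi(X,\mathbf u)=\psi(X,\mathbf z)$ uses none either.

Blank all first-round jobs of run $c$. Then $X$ is independent of $\mathbf z$ and of whether $k\in S_c$. It follows that
$$\mathbb E[\psi(X,\mathbf z')\mid k\in S_c]=\mathbb E[\psi(X,\mathbf u)\mid k\notin S_c]\pm\mathrm{negl}.$$
Together with (4), this proves the lemma. ∎

### B.3 Excluding More Indices

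Fix a server, a test $\varphi$ and a position $i$. Let $c$ be a uniformly random pool run. For a set $I$ computed from the audit runs, define
$$\Phi(I)=\mathbb E\big[a(\tau)\,\varphi(V,Y_c)\,\mathbf 1\{c\text{ avoids }I\}\big].$$
Enlarging $I$ can only decrease $\Phi(I)$.

Take either chain $(I_s)$. By Lemma 3.1(b) and (c),
$$b:=\Pr[a(\tau)>0,\ c\text{ fails},\ c\text{ avoids }I_0]\le B/C+2^{1-L}.$$
Fix $s$, and for $k\in[N]$ define
$$\Psi_k=a(\tau)\,\mathbf 1\{I_{s+1}\setminus I_s=\{k\}\}\,\mathbf 1\{c\text{ avoids }I_s\}\,\varphi(V,Y_c^k).$$

When the first indicator equals one, $k\notin I_s$, so the second indicator depends on $S_c$ only through $S_c\setminus\{k\}$. Given $c$, the split can be drawn with independent coins, and the audit runs are runs other than $c$. Lemma 4.4 therefore applies to $\Psi_k$.

A passing run has $Y_c=Y_c^k$. Using this on both sides of the lemma,
$$\begin{aligned}
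\Phi(I_s)-\Phi(I_{s+1})
&\le b+p\sum_k\mathbb E[\Psi_k\mid k\in S_c]\\
&\le b+\frac{5p}{1-p}\sum_k\mathbb E\big[\Psi_k\mathbf 1\{k\notin S_c\}\big]+N2^{-L}+\mathrm{negl}\\
&\le b+10p\,\big(\Phi(I_{s+1})+b\big)+N2^{-L}+\mathrm{negl}.
\end{aligned}$$

Since $(1+10p)^{h+1}\le e^{1/2}<2$, iterating along the chain gives $\Phi(I_0)\le2\Phi(J\cup J^i)+\xi$, where
$$\xi=2(h+1)(2b+N2^{-L})+\mathrm{negl}=O(\delta/c_0)+\mathrm{negl}.$$
The last estimate uses $hB=O(L^5)$, $C\ge c_0L^5/\delta$ and the definition of $L$. By monotonicity of $\Phi$,
$$\Phi(J)\le2\Phi(J^i)+\xi,\qquad\Phi(J^i)\le2\Phi(J)+\xi.\tag{5}$$

### B.4 Comparing Adjacent Datasets

Let $P=\mathbb E\varphi(V,\mathsf{Out})$ and $P_\bot=\mathbb E[(1-a(\tau))\varphi(V,\bot)]$. If the client proceeds, each pool run that avoids $J$ is selected with probability at least $1/C$. On the event of Lemma 3.1(c), that probability is at most $2/C$. Thus
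$$P_\bot+\Phi(J)\le P\le P_\bot+2\Phi(J)+2^{1-L}.\tag{6}$$

Define
$$P^i=\mathbb E\big[(1-a(\tau^i))\varphi(V,\bot)+a(\tau^i)\,\varphi(V,Y_c)\,\mathbf 1\{c\text{ avoids }J^i\}\big].$$
By (5), (6) and Lemma 3.1(a),
$$P\le4P^i+O(\delta/c_0)+\mathrm{negl},\qquad P^i\le4P+O(\delta/c_0)+\mathrm{negl}.$$

The integrand of $P^i$ uses no answer from a run with $i\in S_c$. Blank the second-round jobs of all such runs. Their first-round keys are now unused, so blank their first-round jobs as well. The resulting experiment never reads $x_i$.

Hence $P^i(D)=P^i(D')\pm\mathrm{negl}$ whenever $D$ and $D'$ differ only at position $i$. We conclude that
$$P(D)\le16P(D')+O(\delta/c_0)+\mathrm{negl}.$$
For large $c_0$ this implies (1), which proves part (i). ∎

## Appendix C: Proof of Theorem 5.1

The claim about executions without failures is immediate, since then $J=\emptyset$. For privacy, we show that each step of a chain moves $\boldsymbol\mu$ by $O(p\Delta)$. The reason is that the answers computed without record $k$ cannot correlate with whether $k$ was sampled.

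**Concentration.** Fix $i$, one of the two chains, a step $s$ and an index $k$. For each pool run let $b_c=\mathbf 1\{k\in S_c\}$. Define
$$\mathbf e=\mathbf 1\{I_{s+1}\setminus I_s=\{k\}\}\sum_{c\text{ in the pool, avoiding }I_s}(b_c-p)\,\mathbf y_{c,k}.$$

Draw the split before the interaction. Computing $\mathbf e$ uses only the keys of the audit jobs and of the pool jobs $(c,k)$, so blank all other pool jobs. No remaining plaintext depends on the bits $b_c$. These bits are then independent of the chain, the sets $S_c\setminus\{k\}$ and the vectors $\mathbf y_{c,k}$.

By (F3), and because $p^{-1}=O(L^2)$ and $C\ge c_0L^5\rho^2/\Delta^2$,
$$\Pr\big[\|\mathbf e\|>pC\Delta/2\big]\le2e^{-Cp^2\Delta^2/(8\rho^2)}+\mathrm{negl}\le2e^{-3L}+\mathrm{negl}.$$
Hoeffding's inequality also gives $\sum_c b_c\le2pC$ except with probability $e^{-3L}$.

Take a union bound over both chains and all $s$ and $k$. These estimates and Lemma 3.1(c) then hold together except with probability $O(2^{-L})+\mathrm{negl}$. Call this the good event.

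**One step of a chain.** Suppose the good event holds, $a(\tau)>0$ and $I_{s+1}\setminus I_s=\{k\}$. The definition of $\boldsymbol\mu$ gives
$$\boldsymbol\mu(I_s)-\boldsymbol\mu(I_{s+1})=\frac1{C(1-p)^{|I_{s+1}|}}\sum_{c\text{ in the pool, avoiding }I_s}(b_c-p)\,\mathbf y_{c,0}.$$
Since $|I_{s+1}|\le2h+1$, the prefactor is at most $2/C$. Replace each $\mathbf y_{c,0}$ by $\mathbf y_{c,k}$ and bound three terms:

- The resulting sum is $\mathbf e$, which has norm at most $pC\Delta/2$.
- On passing runs the replacement costs at most $\Delta\sum_c|b_c-p|\le3pC\Delta$.
- At most $B$ failed runs occur in the sum. They cost at most $2\rho B\le pC\Delta/2$, by the choice of $C$.

Each step therefore moves $\boldsymbol\mu$ by at most $8p\Delta$. Both chains end at $J\cup J^i$, so
$$\|\boldsymbol\mu(J)-\boldsymbol\mu(J^i)\|\le16(h+1)p\Delta\le\Delta.\tag{7}$$

**Adding the noise.** Suppose $\|\mathbf v-\mathbf v'\|\le\Delta$. Under $\mathbf v+\boldsymbol\chi$, the log-likelihood ratio against $\mathbf v'+\boldsymbol\chi$ is Gaussian with some variance $\nu\le1/(2L)$ and mean $\nu/2$. It exceeds $3/2$ with probability at most $e^{-L}$. So for every fixed view $V$,
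$$\mathbb E_{\boldsymbol\chi}\varphi(V,\mathbf v+\boldsymbol\chi)\le5\,\mathbb E_{\boldsymbol\chi}\varphi(V,\mathbf v'+\boldsymbol\chi)+2^{-L}.\tag{8}$$

Let $P=\mathbb E\varphi(V,\mathsf{Out})$, and define
$$P^i=\mathbb E\big[(1-a(\tau^i))\varphi(V,\bot)+a(\tau^i)\,\varphi(V,\boldsymbol\mu(J^i)+\boldsymbol\chi)\big].$$
By (7), (8) and Lemma 3.1(a), we have $P\le5P^i$ and $P^i\le10P$, each up to an additive $O(2^{-L})+\mathrm{negl}$.

The integrand of $P^i$ decrypts no run that contains $i$. Blanking those runs gives $P^i(D)=P^i(D')\pm\mathrm{negl}$. Therefore
$$P(D)\le50P(D')+O(2^{-L})+\mathrm{negl},$$
which is (1). ∎

## Appendix D: Proofs of Corollaries 4.5 and 5.2

These are standard optimization arguments, included to account for the subsampling. By Chebyshev's inequality, $|S|\in[n/2,2n]$ except with probability $4/n$. In the convex statements the exceptional event costs $O(GR/n)$, so we condition on a size in this range. We use the fact that if replacing one record moves the output by at most $d$, the expected generalization gap is at most $Gd$ (Bousquet and Elisseeff, 2002).

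### D.1 Corollary 4.5(i)

Take $T=\lceil n^2\rceil$ and $\Gamma=2G\sqrt T$. Run projected gradient descent with step $-\eta\mathbf s_t/n$ and average the iterates. This is gradient descent on $f_S$ with step size $\Theta(\eta)$ and gradient error at most $G/n$. By (F1), its noise is centered with second moment $O(mLG^2T/n^2)$. The usual regret bound gives expected empirical excess risk
$$O\Big(\frac{R^2}{\eta T}+\eta G^2\Big(1+\frac{mLT}{n^2}\Big)+\frac{GR}{n}\Big).$$

Following Bassily et al. (2020), compare two executions that share their noise and differ in one record. Subgradients of the common losses are monotone, so the distance $d_t$ between the iterates satisfies
$$d_{t+1}^2\le d_t^2+O(\eta G/n)\,d_t+O(\eta^2G^2).$$
Thus $\max_td_t=O(\eta GT/n)$, and the generalization gap is $O(\eta G^2T/n)$. Choosing $\eta T=(R/G)(1/n+mL/n^2)^{-1/2}$ gives the claim.

### D.2 Corollary 4.5(ii)

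Take $\Gamma=G\sqrt T$ and $\eta\le1/(2\beta)$, and use the same step without projection. Summing the descent inequality for a $\beta$-smooth function gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f_S(\mathbf w_t)\|^2=O\Big(\frac1{\eta T}+\zeta^2+\frac{\beta\,\eta T\,mLG^2}{n^2}\Big).$$
Choose $\eta T=n/(G\sqrt{\beta mL})$, with $T$ large enough that $\eta\le1/(2\beta)$.

### D.3 Corollary 5.2

Let $\lambda=G/(R\sqrt n)$. On a set $S$, the server minimizes
$$\frac1n\sum_{k\in S}\phi(\langle\mathbf w,\mathbf x_k\rangle,y_k)+\frac\lambda2\|\mathbf w\|^2$$
over the ball of radius $R$, to within distance $R/(2\sqrt n)$ of the minimizer.

By strong convexity, removing a record moves the exact minimizer by at most $G/(\lambda n)=R/\sqrt n$. So no run fails with $\rho=R$ and $\Delta=2R/\sqrt n$, and $Q=N$ is admissible.

The same stability bound gives each model expected excess risk $O(\lambda R^2+G^2/(\lambda n))=O(GR/\sqrt n)$. By convexity, the average of the models satisfies the same bound. The noise adds at most
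$$G\,\mathbb E|\langle\boldsymbol\chi,\mathbf x\rangle|\le G\Delta\sqrt{2L}.$$
Substituting $n=\Theta(\epsilon N/L^2)$ completes the proof. ∎

## Appendix E: Proof of Theorem 6.1

(i) Let the server homomorphically compute the honest answer if $E(U)$ holds, and zero otherwise. On $D$, the release lies in $\mathcal G$ with probability at least $\Pr_D[E(U)]-\alpha$. On $D'$, it does so with probability at most $\Pr_{D'}[E(U)]+\alpha$. Apply Definition 2.1 to the test $\mathsf{Out}\in\mathcal G$.

(ii) Let the server homomorphically return zero on every plaintext whose dataset contains $x^*$, and the honest answer otherwise. On $D$ its answers are the honest ones.

Let $d=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$, and form $D'$ by writing $x^*$ into $d$ independent uniform positions. Applying Definition 2.1 along at most $d$ adjacent pairs gives
$$\Pr_{D'}[\mathsf{Out}\in\mathcal G]\ge(1-\alpha)/e-d\delta-\mathrm{negl}.$$
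A given large job misses all $d$ positions with probability at most $e^{-2\epsilon d\ln(K/\alpha)}\le\alpha/K$. So every large job is answered by zero except with probability $\alpha$. Averaging over the positions yields a fixed dataset with the stated property. ∎
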